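# A Short Convergence Proof for Hybrid Proximal-Point Methods for Maximal Monotone Operators, Variational Inequalities and Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Wattanawitoon and Kumam (2011). Their shrinking projection algorithm approximates a common solution, assumed to exist, of a maximal monotone inclusion, an inverse-strongly monotone variational inequality and a mixed equilibrium problem in a 2-uniformly convex Banach space. Its three basic steps satisfy one and the same inequality, which both shows that the residuals vanish and identifies the limit. The proof needs smoothness instead of uniform smoothness, uses no norm condition on the operator, and allows twice the original bound on the step size. The other hypotheses are retained. When the duality mapping is weakly sequentially continuous and the anchor coefficients are summable, the same inequality gives the companion weak convergence theorem. Complementarity problems are treated as an application.

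## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J:E\to E^*$, and let $C\subset E$ be nonempty, closed and convex. Write
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. We are concerned with three problems.

The first is to find a zero of a maximal monotone operator $T\subset E\times E^*$:
$$0\in Tu. \tag{1.1}$$
In 1976, Rockafellar [1] studied the proximal point algorithm for (1.1) in Hilbert spaces. In 2008, Li and Song [2] gave a strongly convergent modification in Banach spaces, built on the resolvents $J_r=(J+rT)^{-1}J$.

The second is the *variational inequality* for $A:C\to E^*$, which asks for $u\in C$ with
$$\langle y-u,Au\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$
Its solutions form the set $\mathrm{VI}(C,A)$. We take $A$ to be *$\alpha$-inverse-strongly monotone* for some $\alpha>0$, meaning that $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. In 2008, Iiduka and Takahashi [3] analyzed the iteration $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ under the additional condition
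$$\|Ay\|\le\|Ay-Au\|\quad\text{for all }y\in C\text{ and all solutions }u. \tag{1.3}$$

The third is the *mixed equilibrium problem* for $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, which asks for $u\in C$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)\ge0,\quad\forall y\in C. \tag{1.4}$$
Its solutions form the set $\mathrm{MEP}(\Theta,\varphi)$; see Blum and Oettli [4] for the underlying theory.

In 2008, Takahashi, Takeuchi and Kubota [5] introduced the shrinking projection method. Banach space versions followed, among them those of Takahashi and Zembayashi [6] and Qin et al. [7]. In 2011, Wattanawitoon and Kumam [8] combined these methods into algorithm (3.1) below. Their main theorem [8, Theorem 3.1] gives strong convergence to the generalized projection of the initial point onto
$$F:=\mathrm{VI}(C,A)\cap T^{-1}0\cap\mathrm{MEP}(\Theta,\varphi)\neq\emptyset.$$
It assumes that $E$ is 2-uniformly convex with constant $1/c$ and uniformly smooth, that (1.3) holds for $u\in F$, and that $\lambda_n\in[a,b]$ with $0<a<b<c^2\alpha/2$, together with conditions on the other parameters.

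The proof in [8] estimates the residuals one at a time and treats (1.1), (1.2) and (1.4) by three different limiting arguments. It draws on separate lemmas for the two resolvents, an auxiliary functional on $E\times E^*$, the uniform continuity of $J$ on bounded sets, and the maximality of the sum of $A$ and the normal cone of $C$.

General theorems on shrinking projections were obtained by Kimura and Takahashi [9], through Mosco convergence, and by Aoyama, Kohsaka and Takahashi [10, 11], through sequences of mappings with a demiclosedness property. To use them here, one would still have to verify their hypotheses for the combination of the three steps and to accommodate the anchor term. Recently, Uba [12] studied a related scheme for countable families, again with a separate limiting argument for each kind of problem.

In this paper, we replace all of these tools by one inequality, (2.6), in which the comparison point is free. With a solution as the comparison point, it controls all three residuals at once. With an arbitrary comparison point, it shows that the limit is a solution, and the passage to the limit needs only continuity of $\phi$ and lower semicontinuity. The resulting Theorem 3.1 contains [8, Theorem 3.1]: smoothness replaces uniform smoothness, (1.3) is dropped, and $b<c^2\alpha$ suffices. Section 4 derives [8, Theorems 4.1 and 4.2] from the same inequality, for weakly sequentially continuous $J$ and summable anchor coefficients.

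Our contribution is this organization of the proof; the ingredients are known. The three-point identity is that of Chen and Teboulle [13], and one-step estimates with a free comparison point are standard in the analysis of proximal methods [13, 14]. Lemma 2.1 is Minty's device [15], in the form used for bifunctions in [4]. The removal of (1.3) for a hybrid gradient projection method is due, to our knowledge, to Nakajo [16]. The Cauchy argument for nested sets is found in [8, 17]. Section 4 follows ideas of Opial [18] and of Kamimura, Kohsaka and Takahashi [19].

## 2. Preliminaries

The following assumptions hold for the rest of the paper.

The space $E$ is smooth and 2-uniformly convex, and $c>0$ is a constant such that
$$\|x-y\|\le\frac2{c^2}\|Jx-Jy\|,\quad\forall x,y\in E. \tag{2.1}$$
This is the inequality through which the 2-uniform convexity constant $1/c$ is introduced in [8]; see also [20]. Any $c$ satisfying it may be used.

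The set $C$ is nonempty, closed and convex, $T$ is maximal monotone, $A$ is $\alpha$-inverse-strongly monotone, $\varphi$ is convex and lower semicontinuous, and $F\ne\emptyset$. The bifunction $\Theta$ satisfies, for all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}\Theta(sz+(1-s)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We fix $0<b<c^2\alpha$ and put $\kappa=1-b/(c^2\alpha)\in(0,1)$.

We use the textbook facts [21] that $J$ is bijective and norm-to-weak\* continuous, and that $J$ and $J^{-1}$ are the Gâteaux derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$. Hence $\phi$ is jointly continuous. Also, $\phi(q,J^{-1}\xi)=\|q\|^2-2\langle q,\xi\rangle+\|\xi\|^2$ is convex in $\xi$. Expanding the definition of $\phi$ gives the three-point identity
$$\phi(q,x)-\phi(q,v)=\phi(v,x)+2\langle v-q,Jx-Jv\rangle. \tag{2.2}$$

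Inequality (2.1) has the familiar consequence
$$\phi(x,y)\ge\frac{c^2}2\|x-y\|^2. \tag{2.3}$$
Indeed, $J^{-1}$ is Lipschitz with constant $L=2/c^2$, so integration along a segment gives, for $\xi\in E^*$,
$$2\langle x,Jy+\xi\rangle-\|x\|^2\le\|Jy+\xi\|^2\le\|y\|^2+2\langle y,\xi\rangle+L\|\xi\|^2.$$
Thus $\phi(x,y)\ge2\langle x-y,\xi\rangle-L\|\xi\|^2$, and we take $\xi=J(x-y)/L$.

For a nonempty closed convex set $D$, the generalized projection $v=\Pi_Dx$ of Alber [22] minimizes $\phi(\cdot,x)$ on $D$. The first-order condition at $v$ is
$$\langle v-q,Jx-Jv\rangle\ge0,\quad\forall q\in D, \tag{2.4}$$
which by (2.2) reads
$$\phi(q,v)+\phi(v,x)\le\phi(q,x),\quad\forall q\in D. \tag{2.5}$$

Put $G(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$. It satisfies (A1)–(A4), because $\varphi$ is convex and lower semicontinuous. So does the bifunction $(x,y)\mapsto\langle y-x,Ax\rangle$, because $A$ is monotone and Lipschitz.

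For $t>0$ and $x\in E$, the resolvents $J_tx\in E$ and $K_tx\in C$ are defined by
$$\frac{Jx-JJ_tx}{t}\in TJ_tx,\qquad G(K_tx,y)+\frac1t\langle y-K_tx,JK_tx-Jx\rangle\ge0\quad\forall y\in C.$$
Such points exist and are unique by classical theorems; see [23] and [4, 6], respectively. This is needed only to write down the algorithms. Our proofs use nothing about the resolvents beyond these two defining relations.

There are three types of *step* $x\mapsto x^+$ of length $t>0$. To each type we attach a family of *test pairs* $(q,g)$, consisting of a point and a function.

| Type | Step | Test pairs $(q,g)$ |
|---|---|---|
| (a) | $x^+=\Pi_CJ^{-1}(Jx-tAx)$, with $x\in C$, $t\le b$ | $q\in C$, $\ g=\langle\cdot-q,Aq\rangle$ |
| (b) | $x^+=J_tx$ | $(q,q^*)\in T$, $\ g=\langle\cdot-q,q^*\rangle$ |
| (c) | $x^+=K_tx$ | $q\in C$, $\ g=G(q,\cdot)$ |

Each $g$ is convex and lower semicontinuous, on $E$ in types (a) and (b) and on $C$ in type (c).

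**Lemma 2.1.** *A point $u\in C$ lies in $F$ if and only if $g(u)\le0$ for every test pair $(q,g)$. In particular, $F$ is closed and convex.*

*Proof.* For type (b), the inequalities say that $(u,0)$ is monotonically related to $T$. By maximality, this means $0\in Tu$.

For types (a) and (c), it suffices to show that, for any bifunction $H$ satisfying (A1)–(A4), we have $H(u,\cdot)\ge0$ on $C$ exactly when $H(\cdot,u)\le0$ on $C$. The forward implication is (A2). For the converse, let $y\in C$, $0<s<1$ and $q=sy+(1-s)u$. Then
$$0=H(q,q)\le sH(q,y)+(1-s)H(q,u)\le sH(q,y).$$
So $H(q,y)\ge0$, and (A3) gives $H(u,y)\ge0$. ∎

**Lemma 2.2.** *For a step $x\mapsto x^+$ of length $t$ and a test pair $(q,g)$ of the same type,*
$$\kappa\,\phi(x^+,x)+2t\,g(x^+)\le\phi(q,x)-\phi(q,x^+). \tag{2.6}$$
*In particular, every step satisfies*
$$\phi(p,x^+)+\kappa\,\phi(x^+,x)\le\phi(p,x),\quad\forall p\in F. \tag{2.7}$$

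*Proof.* By (2.2), the right side of (2.6) equals $\phi(x^+,x)+2P$, where $P=\langle x^+-q,Jx-Jx^+\rangle$.

In type (b), the monotonicity of $T$ gives $P\ge tg(x^+)$. In type (c), the definition of $K_t$ and (A2) give $P\ge-tG(x^+,q)\ge tg(x^+)$. Since $\kappa<1$, (2.6) follows in both cases.

In type (a), (2.4) gives $P\ge t\langle x^+-q,Ax\rangle$. With $d=\|Ax-Aq\|$, we have
$$\begin{aligned}
\langle x^+-q,Ax\rangle-g(x^+)&=\langle x-q,Ax-Aq\rangle+\langle x^+-x,Ax-Aq\rangle\\
&\ge\alpha d^2-\|x^+-x\|\,d\ \ge\ -\frac{\|x^+-x\|^2}{4\alpha}\ \ge\ -\frac{\phi(x^+,x)}{2c^2\alpha},
\end{aligned}$$
where the last inequality is (2.3). As $t\le b$, we get $2P\ge2tg(x^+)-(1-\kappa)\phi(x^+,x)$, which is (2.6).

For (2.7), take $q=p$, with $q^*=0$ in type (b). Then $g(x^+)\ge0$ by (1.2) in type (a) and by (1.4) in type (c), while $g=0$ in type (b). ∎

## 3. Strong Convergence Theorem

We now prove the main theorem of [8], under the weaker assumptions described above.

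**Theorem 3.1.** *Let $E$ be a smooth and 2-uniformly convex Banach space, and let $c,C,T,A,\Theta,\varphi$ be as in Section 2, with $F\ne\emptyset$. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, $\{r_n\}\subset(0,\infty)$ and $\{\lambda_n\}\subset[a,b]$ satisfy*
$$\alpha_n\to0,\qquad\limsup_{n\to\infty}\beta_n<1,\qquad\liminf_{n\to\infty}r_n>0,\qquad0<a\le b<c^2\alpha.$$
*Given $x_0\in E$, put $C_1=C$, $x_1=\Pi_Cx_0$ and*
$$\begin{aligned}
w_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
z_n&=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JJ_{r_n}w_n\big),\\
y_n&=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jz_n\big),\\
u_n&=K_{r_n}y_n,\\
C_{n+1}&=\{z\in C_n:\phi(z,u_n)\le\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)\},\\
x_{n+1}&=\Pi_{C_{n+1}}x_0.
\end{aligned} \tag{3.1}$$
*Then $\{x_n\}$ is well defined and converges strongly to $\Pi_Fx_0$.*

*Proof.* Put $v_n=J_{r_n}w_n$, $\gamma_n=(1-\alpha_n)(1-\beta_n)$ and
$$h_n(z)=\alpha_n\phi(z,x_1)+(1-\alpha_n)\phi(z,x_n)-\phi(z,u_n).$$
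The $n$th iteration contains the three steps $x_n\mapsto w_n$, $w_n\mapsto v_n$ and $y_n\mapsto u_n$, of types (a), (b) and (c).

We first show that $F\subset C_n$ for all $n$. Let $p\in F$. Since $Jy_n=\alpha_nJx_1+(1-\alpha_n)\beta_nJx_n+\gamma_nJv_n$, inequality (2.7) and the convexity of $\phi(p,J^{-1}\cdot)$ give
$$\begin{aligned}
\phi(p,u_n)+\kappa\phi(u_n,y_n)&\le\alpha_n\phi(p,x_1)+(1-\alpha_n)\beta_n\phi(p,x_n)+\gamma_n\phi(p,v_n),\\
\phi(p,v_n)&\le\phi(p,x_n)-\kappa\phi(w_n,x_n)-\kappa\phi(v_n,w_n).
\end{aligned}$$
Substituting the second line into the first and using $\gamma_n\le1$, we obtain
$$h_n(p)\ge\kappa\gamma_n\big[\phi(w_n,x_n)+\phi(v_n,w_n)+\phi(u_n,y_n)\big]\ge0. \tag{3.2}$$
The terms $\|z\|^2$ cancel in $h_n$, so $h_n$ is continuous and affine. By induction, each $C_{n+1}=C_n\cap\{h_n\ge0\}$ is closed, convex and contains $F$. Thus (3.1) is well defined.

Next, we show that $x_n,w_n,v_n,y_n,u_n$ have a common limit. By (2.5),
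$$\phi(z,x_n)+\phi(x_n,x_0)\le\phi(z,x_0),\quad\forall z\in C_n. \tag{3.3}$$
Taking $z=p$ shows that $\phi(x_n,x_0)$ is bounded. Taking $z=x_m$ with $m\ge n$ gives
$$0\le\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0).$$
So $\phi(x_n,x_0)$ is nondecreasing and converges, and $\{x_n\}$ is Cauchy by (2.3). Its limit $u$ lies in every $C_n$. Therefore
$$\phi(u,u_n)\le\alpha_n\phi(u,x_1)+(1-\alpha_n)\phi(u,x_n)\to0,$$
and $u_n\to u$. It follows that $h_n(p)\to\phi(p,u)-\phi(p,u)=0$. As $\liminf\gamma_n>0$, (3.2) and (2.3) show that $w_n$, $v_n$ and $y_n$ also tend to $u$.

Finally, we identify $u$. Fix any test pair $(q,g)$, and apply (2.6) to the step of the same type in the $n$th iteration. Both endpoints of that step tend to $u$, so the right side of (2.6) tends to $0$. The step lengths are bounded away from $0$ and $g$ is lower semicontinuous, so $g(u)\le0$. By Lemma 2.1, $u\in F$. Letting $n\to\infty$ in (3.3) gives $\phi(u,x_0)\le\phi(z,x_0)$ for all $z\in F$, that is, $u=\Pi_Fx_0$. ∎

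Taking $A=0$ gives $w_n=x_n$ and recovers [8, Corollary 3.2].

## 4. Weak Convergence Theorem

The same two lemmas handle the second algorithm of [8], which has no shrinking sets. Here $J$ is called *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\to Jx$ in the weak\* topology.

**Theorem 4.1.** *Keep the assumptions of Theorem 3.1, and suppose in addition that $J$ is weakly sequentially continuous and $\sum_n\alpha_n<\infty$. Let $x_1\in C$ and*
$$\begin{aligned}
u_n&=K_{r_n}x_n,\\
z_n&=\Pi_CJ^{-1}(Ju_n-\lambda_nAu_n),\\
y_n&=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JJ_{r_n}z_n\big),\\
x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jy_n\big).
\end{aligned} \tag{4.1}$$
*Then $\ell(p)=\lim_n\phi(p,x_n)$ exists for each $p\in F$, and $\ell$ has a unique minimizer $u$ on $F$. Moreover, $x_n\rightharpoonup u$ and $\Pi_Fx_n\to u$.*

*Proof.* Put $v_n=J_{r_n}z_n$ and $e_n=\phi(u_n,x_n)+\phi(z_n,u_n)+\phi(v_n,z_n)$, and define $\gamma_n$ as before. For $p\in F$, three applications of (2.7) give $\phi(p,v_n)\le\phi(p,x_n)-\kappa e_n$. By (2.5) and convexity,
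$$\phi(p,x_{n+1})+\kappa\gamma_ne_n\le\alpha_n\phi(p,x_1)+(1-\alpha_n)\phi(p,x_n).$$
With $s_n=\sum_{k\ge n}\alpha_k$, the nonnegative quantity $\phi(p,x_n)+s_n\phi(p,x_1)$ therefore decreases by at least $\kappa\gamma_ne_n$ from $n$ to $n+1$. Hence $\{x_n\}$ is bounded, $e_n\to0$, $\ell(p)$ exists, and
$$\ell(p)\le\phi(p,x_n)+s_n\phi(p,x_1). \tag{4.2}$$

Take any subsequence along which $x_n$ converges weakly, say to $u\in C$. By (2.3), $u_n$, $z_n$ and $v_n$ differ from $x_n$ by vectors tending to $0$ in norm. Along the subsequence, each of the three steps thus satisfies
$$\phi(q,x)-\phi(q,x^+)=\|x\|^2-\|x^+\|^2-2\langle q,Jx-Jx^+\rangle\to0,$$
because $Jx$ and $Jx^+$ both tend weak\* to $Ju$. Each test function is convex and lower semicontinuous, hence weakly lower semicontinuous. So (2.6) and Lemma 2.1 give $u\in F$, as before.

By (2.2), $\phi(p,x_n)=\phi(u,x_n)+\phi(p,u)+2\langle u-p,Jx_n-Ju\rangle$. Passing to the limit along the subsequence gives
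$$\ell(p)=\ell(u)+\phi(p,u),\quad\forall p\in F. \tag{4.3}$$
Thus every weak subsequential limit is the unique minimizer of $\ell$, and $x_n\rightharpoonup u$.

Finally, $p_n=\Pi_Fx_n$ satisfies $\phi(p_n,x_n)\le\phi(u,x_n)$, so $\{p_n\}$ is bounded. By (4.3) and (4.2),
$$\phi(p_n,u)=\ell(p_n)-\ell(u)\le\phi(u,x_n)-\ell(u)+s_n\phi(p_n,x_1)\to0.$$
Hence $p_n\to u$ by (2.3). ∎

## 5. Application to Complementarity Problems

When $C$ is a closed convex cone, the solution set of the complementarity problem is
$$\mathrm{CP}(C,A)=\{u\in C:\langle u,Au\rangle=0\ \text{and}\ \langle y,Au\rangle\ge0\ \ \forall y\in C\}.$$

**Theorem 5.1.** *If $C$ is a closed convex cone, then Theorems 3.1 and 4.1 hold, under their respective assumptions, with $F=\mathrm{CP}(C,A)\cap T^{-1}0\cap\mathrm{MEP}(\Theta,\varphi)$.*

*Proof.* Taking $y=0$ and $y=2u$ in (1.2) gives $\langle u,Au\rangle=0$, and then (1.2) says that $\langle y,Au\rangle\ge0$ on $C$. The converse is immediate, so $\mathrm{VI}(C,A)=\mathrm{CP}(C,A)$. ∎

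Dropping (1.3) matters here, since the choice $y=u$ in (1.3) forces $Au=0$. For example, let $E=\mathbb R$, $C=[0,\infty)$ and $Ax=x+1$, with $T$, $\Theta$ and $\varphi$ identically zero. Then $F=\{0\}$ and $A0=1$, so Theorem 5.1 applies although (1.3) fails.
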